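# Stable Oscillations in Long Negative Cyclic Feedback Loops: A Half-Life Bound on the Period and the Limits of Harmonic Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harmonic balance estimates the period of a genetic oscillator from its degradation rates and delays, but gives no guarantee. We determine how far the estimate can be off in long loops. We study a negative cycle of $N$ genes that share an mRNA degradation rate and a protein degradation rate, with arbitrary delays and arbitrary smooth regulation functions of nonvanishing slope. Every linearly stable periodic solution has period at least $2N(\tau+h)-O(\sqrt N)$. Here $\tau$ is the mean delay per gene, $h$ is an explicit constant larger than the sum of the two half-lives, and the error term depends only on the degradation rates. Hence, once $N$ is large in terms of the ratio of the two rates, the period exceeds twice the sum of all delays and half-lives, and it exceeds $\ln 2$ times the harmonic balance period. Repressilators with steep Hill kinetics show that $\ln 2$ cannot be increased, and that every larger ratio occurs in the limit of long loops.

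## 1 Introduction

Many cellular clocks are driven by a ring of genes whose net feedback is negative. A basic question about such a clock is how fast it can run. Degradation rates and delays can be measured, while regulation functions are rarely known. Answers that do not depend on the latter are therefore of particular use.

The standard answer comes from harmonic balance. Rapp (1976) applied it to loops with one nonlinearity, and Hori and Hara (2012) extended it to rings with a nonlinearity and a delay at every gene. For a long ring, their period is asymptotic to twice the sum of all delays and *mean lifetimes*. The same formula gives the period at the Hopf bifurcation (see Page and Perez-Carrasco, 2018). Both of these papers observe numerically that it deteriorates in strongly nonlinear regimes. Hori and Hara also compare it with an estimate of Hirata et al. (2004) for one self-repressing gene, namely twice the sum of the delays and *half-lives*.

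Rigorous results on the period are scarce. Mallet-Paret and Smith (1990) and Mallet-Paret and Sell (1996a,b) describe the shape of periodic solutions. The period bound of Yorke (1969) vanishes as the regulation becomes steep, and Forger (2011) derives period relations for specific short loops. We know of no published lower bound for long rings that accounts for the degradation times and holds for all monotone regulation functions.

We have two aims: (i) to prove such a bound for stable oscillations, and (ii) to show by example how little room it leaves. The outcome is that Hirata's formula, summed over the genes, is a true lower bound in all sufficiently long rings with common degradation rates. In such rings the true period exceeds $\ln2$ times the harmonic balance period. This factor is sharp, and there is no corresponding upper bound. The results are asymptotic in the number of genes, and we do not compute the constant in the error term.

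The proof follows the two times at which a protein crosses a given level, once upward and once downward. These two crossings cannot both pass through a gene quickly unless they are sensitive to perturbations. Stability limits the accumulated sensitivity, and so it limits the speed.

Section 2 introduces the model, and Section 3 develops the level-crossing analysis. Section 4 proves the lower bound, and Section 5 gives the examples. Sections 6 and 7 interpret the results.

## 2 Model Description and Shape of Oscillations

### 2.1 Dynamical model

The mRNA and protein concentrations obey

$$\dot r_i(t)=-ar_i(t)+\beta_if_i(p_{i-1}(t-\tau_{p_{i-1}})),\qquad \dot p_i(t)=c_ir_i(t-\tau_{r_i})-bp_i(t),\tag{1}$$

with $i$ taken modulo $N$. The rates are positive, the delays are nonnegative, and $\tau:=N^{-1}\sum_i(\tau_{r_i}+\tau_{p_i})$.

**Assumption 1.** *Each $f_i:(0,\infty)\to(0,\infty)$ is $C^1$ with nonvanishing derivative, and an odd number of the $f_i$ are decreasing.*

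A periodic solution is always positive and nonconstant, and $T$ is its least period. We call it *stable* if the Floquet multiplier $1$ is algebraically simple and all others lie in the open unit disc. Eliminating $r_i$ gives equations symmetric in $a$ and $b$, so we assume $a\ge b$.

Theorem 1 of Hori and Hara (2012) predicts the period $T_{\rm HB}=2\pi/\varpi$, where $\arctan(\varpi/a)+\arctan(\varpi/b)+\varpi\tau=\pi/N$. Thus

$$T_{\rm HB}<2N(\tau+1/a+1/b),\tag{2}$$

and the ratio of the two sides tends to $1$ as $N\to\infty$.

For $t>0$, define

$$G(t):=1-e^{-at},\quad H(t):=\int_0^tae^{-(a-b)s}ds,\quad k(t):=be^{-bt}H(t),\quad F(t):=\int_0^tk,$$

and let all four functions vanish for $t\le0$. The probability density $k$ is the impulse response of one gene. We have $F\le G\le H$ and $k=b(G-F)$. Our bound involves the constants

$$\kappa:=\inf_{t>0}\frac{H(t)}{G(t)^2},\qquad h:=\frac{\ln(2\kappa)}{b}.\tag{3}$$

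**Lemma 1.** $h>(\ln2)/a+(\ln2)/b$.

**Proof.** Put $x=e^{-at}$ and $\epsilon=b/a\le1$. Jensen's inequality gives
$$H=\int_x^1s^{-\epsilon}ds\ge(1-x)\Big(\frac2{1+x}\Big)^\epsilon\ge2^\epsilon\frac{1-x}{1+x}.$$
Hence $H/G^2\ge2^\epsilon/(1-x^2)$. As $x\to0$, the ratio $H/G^2$ tends to $1/(1-\epsilon)\in(2^\epsilon,\infty]$. So $\kappa>2^\epsilon$. □

### 2.2 Shape of oscillations

We rescale time so that $b=1\le a$, and we fix a periodic solution. Put

$$S:=N\tau,\qquad \ell:=T/(2N)-\tau .$$

Thus $\ell$ is the mean lag per gene that is not due to delay.

We unroll the ring, shift the time of each gene by the accumulated delay, and change signs at the repressors. This gives $T$-periodic functions $q_n$ $(n\in\mathbb Z)$, each a translate of $\pm p_n$, with

$$u_n=g_n(q_{n-1}),\quad \dot r_n=a(u_n-r_n),\quad \dot q_n=r_n-q_n,\quad q_{n+N}(t)=-q_n(t+S).\tag{4}$$

Here $g_n'>0$, and $r_n$ now denotes the rescaled mRNA. We call $n$ the *stage*. Number $r_n$ and $q_n$ as compartments $2n-1$ and $2n$. The variational equation is

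$$\dot z_{2n-1}=-az_{2n-1}+ag_n'(q_{n-1})z_{2n-2},\quad \dot z_{2n}=-z_{2n}+z_{2n-1},\quad z_{l+2N}(t)=-z_l(t+S).\tag{5}$$

We use two results of Mallet-Paret and Sell (1996a,b). For $S=0$, see Mallet-Paret and Smith (1990).

**(M1)** Each component of a periodic solution attains its maximum and its minimum once per period, and is strictly monotone between them.

**(M2)** For a nonzero solution of (5), list $z_0(t),\dots,z_{2N}(t)$, followed by $z_{2N}(s)$ with $s$ decreasing from $t$ to $t-S$. The number of sign changes in this list, rounded up to an odd integer, is nonincreasing in $t$.

If $\dot y=\alpha(u-y)$, then $(e^{\alpha t}\dot y)'=\alpha e^{\alpha t}\dot u$. Hence, for the pairs $(u,y)=(u_n,r_n)$ and $(r_n,q_n)$, the function $y$ has exactly one critical point inside each interval of monotonicity of $u$. It is a minimum if $u$ is rising and a maximum if $u$ is falling.

Following this interlacing from stage to stage, we label the extrema of $q_n$ as $t^n_j$ $(j\in\mathbb Z)$, with minima at even $j$. Then $t^n_{j+2}=t^n_j+T$ and $t^{n-1}_j<t^n_j$. By (4), $t_j^{n+N}+S=t^n_{j+J}$ for some odd $J\ge1$.

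**Lemma 2.** *If the solution is stable, then $J=1$. Consequently,*

$$t^{n+N}_j+S=t^n_{j+1},\qquad t_j^{n+2N}-t_j^n=2N\ell>0.\tag{6}$$

**Proof.** The derivative of the periodic solution solves (5). By interlacing, its list in (M2) has $J$ sign changes at generic times. By stability, every solution of (5) converges to a multiple of this derivative, and the multiple is a nonzero continuous linear functional of the initial state. Initial states with $z_1,\dots,z_{2N}>0$ form an open set, so one of them has a nonzero multiple. Its list has one sign change. Sign changes persist under small perturbations, so (M2) gives $J\le1$. □

## 3 Level-Crossing Analysis of Stable Oscillations

In Sections 3 and 4, the solution is stable and $N$ exceeds a threshold that depends only on $a$. Constants $C$ and those in $O(\cdot)$ depend only on $a$, and may change from line to line.

### 3.1 Passage through one gene

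A *level* of $q_n$ is a number $v$ strictly between its minimum and maximum. It is crossed upward at a time $e_n^+(v)\in(t_0^n,t_1^n)$ and downward at a time $e_n^-(v)\in(t_1^n,t_2^n)$.

A *step* at stage $n$ consists of a level $v$ of $q_n$ and a level $w$ of $q_{n-1}$. We write

$$t_\pm=e_n^\pm(v),\quad s_\pm=e^\pm_{n-1}(w),\quad D_\pm=t_\pm-s_\pm,\quad d=\tfrac12(D_++D_-),$$
$$W=t_--t_+,\qquad W'=T-W.$$

We abbreviate $G(D_\pm)$ to $G_\pm$, and similarly for $F$, $H$ and $k$. A step with $D_\pm>0$ and $t_-\le s_++T$ is *plain* if $t_+\le s_-$, and *late* otherwise.

Let $\chi_w$ be the indicator of $[s_+,s_-]+T\mathbb Z$, and put $d\mu_n(w)=g_n'(w)\,dw$. Then $u_n$ equals $\int\chi_w\,d\mu_n(w)$ plus a constant. Let $(r^w,q^w)$ be the periodic response of a gene to the input $\chi_w$, and define

$$B:=r^w(t_+)-r^w(t_-),\qquad Y:=q^w(t_+)-q^w(t_-),\qquad Z:=\frac{Y+\eta B}{1+\eta}.$$

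Here $\eta:=e^{-\delta N/2}$, and the constant $\delta=\delta(a)>0$ will be chosen in Lemma 5. We call $v$ *wide* if $W,W'\ge\delta N$.

Since $q_n(t_+)=q_n(t_-)$, we have $\int Y\,d\mu_n=0$. It follows that

$$\int B\,d\mu_n=\dot q_n(t_+)+|\dot q_n(t_-)|>0,\qquad \int Z\,d\mu_n\ge0.\tag{7}$$

**Lemma 3.**

*(i) If $D_+\le0$ or $D_-\le0$, then $B\le0$. If also $v$ is wide, then $Z\le0$.*

*(ii) For a plain step, $B\le\min(G_+,G_-)$ and $B\le G_+G_-/G(T)$. If $B>0$, then*
$$G_+G_->e^{-2ad}\,G(s_--t_+)\,G(s_++T-t_-).$$

*(iii) For a plain step with $v$ wide,*
$$B=G_++G_--1+O(\eta),\quad Z=F_++F_--1+O(\eta),\quad Z\le(1+O(\eta))G_+G_-.$$

*(iv) For a late step, $B=e^{-a(t_+-s_-)}G(s_--s_+)G(W)/G(T)$. If also $v$ is wide, then $Z\le2G(s_--s_+)$.*

**Proof.** Each $X\in\{B,Y,Z\}$ equals $\int_{s_+}^{s_-}\zeta_X$ for a $T$-periodic function $\zeta_X$ of mean zero. Let $\bar k(x)=\sum_{j\ge0}k(x+jT)$. At the point $t_+-x$, where $0<x<W'$,

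$$\zeta_B=ae^{-ax}G(W)/G(T),\qquad \zeta_Y=\bar k(x)-\bar k(x+W).$$

At $t_--x$, where $0<x<W$, the same formulas with $W'$ in place of $W$ give $-\zeta_B$ and $-\zeta_Y$.

Suppose that $v$ is wide. Since $k$ decreases on $[1,\infty)$, at $t_+-x$ we have

$$k(x)-k(x+W)\le\zeta_Y\le k(x).\tag{8}$$

Moreover, $\bar k(x+W)=e^{-W}\bar k(x)+k(W)e^{-ax}/G(T)$ and $k(W)\le\eta aG(W)$. These give $\zeta_Y\ge-\eta\zeta_B$. The symmetric estimates hold at $t_--x$. Thus $\zeta_B$, and for wide $v$ also $\zeta_Z$, is nonnegative on $(t_--T,t_+)$ and nonpositive on $(t_+,t_-)$.

(i) If $D_+\le0$, then $t_0^n<t_+\le s_+<t_1^{n-1}$. By interlacing, $u_n$, $r_n$ and $q_n$ all increase on $(t_0^n,t_1^{n-1})$. Therefore $g_n(w)\ge u_n(t_+)>r_n(t_+)>v$. In the same way, $D_-\le0$ implies $g_n(w)<v$. So only one of the two inequalities can hold, and the intervals $[s_+,s_-]$ and $[t_+,t_-]$ are nested. The claim follows from the signs of $\zeta_X$ and its zero mean.

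(ii) Put
$$A=\int_{t_--T}^{t_+}\zeta_X,\qquad A_+=\int_{s_+}^{t_+}\zeta_X,\qquad A_-=-\int_{s_-}^{t_-}\zeta_X.$$
Then $X=A_++A_--A$, and hence

$$AX=A_+A_--(A-A_+)(A-A_-).\tag{9}$$

For $X=B$ we have $0\le A_\pm\le A$, with
$$A=\frac{G(W)G(W')}{G(T)},\qquad A_+=\frac{G_+G(W)}{G(T)},\qquad A_-=\frac{G_-G(W')}{G(T)}.$$
Substitution gives (ii).

(iii) The formula for $B$ follows from the same expressions. For $X=Y$, (8) gives $F_\pm-\eta\le A_\pm\le F_\pm$ and $1-2\eta\le A\le1$. This yields the formula for $Z$. For $X=Z$, we obtain $0\le A_\pm\le\min(A,G_\pm)$ and $A=1-O(\eta)$, so (9) gives the last inequality.

(iv) Here $[s_+,s_-]\subset[t_--T,t_+]$, and direct integration gives $B$. On the larger interval, $\zeta_Z$ lies between $0$ and $a$ and has integral at most $1$. So $Z\le\min(1,a(s_--s_+))\le2G(s_--s_+)$. □

### 3.2 A random path of levels

Call a level $v$ of $q_n$ *regular* if it is wide and $t_1^n-t_1^{n-1}\le\sqrt N$. Set

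$$\psi:=\begin{cases}\max(B,Z,0)&\text{if $v$ is regular,}\\ \max(B,0)&\text{otherwise.}\end{cases}$$

We build a Markov chain $v_M,v_{M-1},\dots$ that runs backward through the stages, with $M$ a large multiple of $2N$. Given $v_n$, the level $v_{n-1}$ has law proportional to $\psi\,d\mu_n$. The initial level $v_M$ is uniform on a compact interval of levels, independent of $M$, on which $e_M^-(v)<t_1^{M+1}$.

Write $x_n=e_n^+(v_n)$ and $y_n=e_n^-(v_n)$. By Lemma 3(i), both sequences increase with $n$ almost surely.

*Window $n$* consists of the stages $n',\dots,n$, where $n':=n-N+1$. We call it

- *upper* if $y_{n'}<x_n+S$;
- *lower* if $x_{n'}+T<y_n+S$;
- *tight* if it is neither upper nor lower.

Let $\mathcal U$ be the event that the windows $M,M-1,\dots,2$ are all upper.

**Lemma 4.** *If none of these windows is tight, then $\mathcal U$ occurs. On $\mathcal U$, the steps at stages $2,\dots,M$ are plain or late.*

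**Proof.** By (6), $y_M+S<t_1^{M+1}+S=t_2^{M'}<x_{M'}+T$. So window $M$ is not lower.

By (4) and (6), we have $x_n+S=e^-_{n-N}(-v_n)$ and $y_n+S=e^+_{n-N}(-v_n)+T$. If window $n$ is upper, then $y_{n-N}<x_n+S$, which means that $v_{n-N}>-v_n$. This in turn means that $x_{n-N}+T>y_n+S$.

The last inequality shows that window $n-1$ is not lower, so the first claim follows by induction. It also gives $y_n<x_{n-1}+T$, which is the second claim. □

We now express the restriction imposed by stability. Two perturbations enter a gene at times $s<s'$, and leave it at times $t<t'$. Their weight, when they never occupy the same compartment, is

$$\mathcal D(t,t';s,s'):=\int_{s<\rho<\min(s',t)}\ \int_{\max(s',t)<\rho'<t'}a^2e^{-a(\rho-s)-(t-\rho)}e^{-a(\rho'-s')-(t'-\rho')}\,d\rho'\,d\rho.\tag{10}$$

Put $\mathcal D_n=\mathcal D(x_n,y_n;x_{n-1},y_{n-1})$, and let $\psi_n$ be the value of $\psi$ on the step at stage $n$.

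**Proposition 1.** *The expectation*
$$\mathbb E\Big[1_{\mathcal U}\prod_{n=2}^M\frac{2\sqrt{\mathcal D_n}}{\psi_n}\Big]$$
*is bounded as $M\to\infty$.*

Appendix A contains the proof. The factor $2$ in this product comes from the inequality of arithmetic and geometric means, applied to the two slopes in (7). It is the origin of the half-life in our bound.

## 4 The Period of Stable Oscillations

Throughout this section we assume $\ell\le h$, since otherwise the desired bound already holds.

### 4.1 Tight windows

**Lemma 5.** *One can choose $\delta=\delta(a)>0$ so that, almost surely, every step in a tight window is plain and every level in it is wide. Moreover, the $N-1$ steps of a tight window satisfy $\sum d\le N\ell$.*

**Proof.** Tightness means that

$$x_n+S\le y_{n'},\qquad y_n+S\le x_{n'}+T.\tag{11}$$

Adding these inequalities gives $\Sigma_2:=\sum(D_++D_-)\le2N\ell$. Put $\Sigma_1:=\sum\min(D_+,D_-)>0$. For the step at stage $j$, (11) gives

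$$\gamma_+:=y_{j-1}-x_j\ge\sum_{i<j}D_-(i)+\sum_{i>j}D_+(i),$$
$$\gamma_-:=x_{j-1}+T-y_j\ge\sum_{i<j}D_+(i)+\sum_{i>j}D_-(i),$$

where the sums run over steps in the window. So all steps are plain. In the same way, $W,W'\ge\Sigma_1$ at every stage of the window. It remains to show that $\Sigma_1\ge\delta N$.

By Markov's inequality, some step has
$$\min(D_+,D_-)\le\frac{3\Sigma_1}{N-1},\qquad D_++D_-\le\frac{3\Sigma_2}{N-1}.$$
For this step $d\le4h$, $\min\gamma_\pm\ge\Sigma_1/2$ and $\max\gamma_\pm\ge\Sigma_2/4$. We claim that

$$G_+G_-\ge\tfrac12e^{-2ad}G(\gamma_+)G(\gamma_-).$$

If $B>0$, this follows from Lemma 3(ii). Otherwise the level is wide and $Z>0$, because $\psi>0$. Lemma 3(iii) then gives
$$G_+G_-=G_++G_--1+e^{-2ad}\ge e^{-2ad}-O(\eta),$$
which proves the claim for large $N$.

Since $\frac12\min(1,x)\le G(x)\le ax$, we conclude that
$$\frac{9\Sigma_1\Sigma_2}{(N-1)^2}\ge D_+D_-\ge C^{-1}\min(1,\Sigma_1)\min(1,\Sigma_2),$$
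where $C$ does not depend on $\delta$. Thus $\max(1,\Sigma_1)\max(1,\Sigma_2)\ge N^2/C$. As $\Sigma_2\le2Nh$, this gives $\Sigma_1\ge\delta N$ for a suitable $\delta(a)$. □

**Lemma 6.** *Conditionally on any value of $v_n$, window $n$ is tight with probability at most $\exp(N(\ell-h)+C\sqrt N)$.*

**Proof.** Put $L=2\kappa=e^h$. We first show that, for regular $v$ and every $w$,

$$Le^{-d}\psi\,1_{\rm plain}\le(1+1/N)\psi-Z.\tag{12}$$

The right side is at least $\psi/N$. So we may assume that the step is plain, that $\psi>0$, and that $Le^{-d}>1/N$. By (3),
$$Le^{-d}G_+G_-\le2e^{-d}\sqrt{H_+H_-}=2\sqrt{k_+k_-}\le k_++k_-.$$
Lemma 3(iii) gives $\psi\le G_+G_--e^{-2ad}+O(\eta)$ and $B-Z=k_++k_-+O(\eta)$. Therefore
$$Le^{-d}\psi\le B-Z-N^{-1}(LN)^{-2a}+O(\eta)\le\psi-Z,$$
because $\eta$ is exponentially small in $N$. This proves (12).

Integrating (12) and using (7), we obtain $\mathbb E[e^{-d}1_{\rm plain}\mid v]\le(1+1/N)/L$ for regular $v$. For any other $v$, this expectation is at most $1$. By (6), at most $2h\sqrt N$ stages $j$ in a window have $t_1^j-t_1^{j-1}>\sqrt N$. At all other stages, wide levels are regular.

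By Lemma 5, the indicator of tightness is at most $e^{N\ell}\prod(e^{-d}1_{\rm plain}1_{\rm wide})$, where the product runs over the steps of the window. Taking conditional expectations one step at a time bounds its mean by
$$e^{N\ell}\Big(\frac{1+1/N}{L}\Big)^{N-1-2h\sqrt N}.\qquad\square$$

### 4.2 The lower bound

Put $\kappa_0:=\max(1,\kappa G(T))\le\kappa$.

**Lemma 7.** *There is $C'>0$, depending on the solution but not on $M$, such that on $\mathcal U$*
$$\prod_{n=2}^M\frac{2\sqrt{\mathcal D_n}}{\psi_n}\ge C'\exp\Big(M\big(\ln(2\kappa_0)-\ell-C/\sqrt N\big)\Big).$$

**Proof.** Evaluating (10) on a step gives
$$e^{2d}\mathcal D=\begin{cases}H_+H_-&\text{(plain step)},\\ H(s_--s_+)H(W)e^{-(a-1)(t_+-s_-)}&\text{(late step)}.\end{cases}$$
Recall that $H\ge G$ and $H\ge\kappa G^2$. Lemma 3(ii) and (iv) then give $e^d\sqrt{\mathcal D}\ge\kappa_0B$ in both cases.

For a plain step with $v$ regular, Lemma 3(iii) gives $e^d\sqrt{\mathcal D}\ge(1-O(\eta))\kappa_0\psi$.

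For a late step with $v$ regular, we have $t_+-s_-\le t_1^n-t_1^{n-1}\le\sqrt N$ and $G(W)\ge1/2$. Lemma 3(iv) then gives $e^d\sqrt{\mathcal D}\ge\frac14e^{-a\sqrt N}\kappa_0\psi$. Such a step has $D_->W\ge\delta N$.

By (6), each of $\sum D_+$ and $\sum D_-$ over the whole path is at most $M\ell+T$. Hence there are at most $(Mh+T)/(\delta N)$ late steps with $v$ regular, and $\sum d\le M\ell+T$. Multiplying the one-step estimates proves the lemma. □

We can now state the main result in the original time units.

**Theorem 1.** *For all $a\ge b>0$, there is a constant $C$ depending only on $a/b$ with the following property. For every $N$, all delays, all $c_i,\beta_i$, and all regulation functions satisfying Assumption 1, every stable periodic solution of (1) satisfies*

$$T\ge2N(\tau+h)-C\sqrt N/b.\tag{13}$$

**Proof.** Take $b=1$. Since $\ell>0$, enlarging $C$ handles all $N$ below any fixed threshold. For large $N$, we must show that $\ell\ge h-O(1/\sqrt N)$. By Lemma 6, either this holds, or every window is tight with conditional probability at most $1/(eN)$. We assume the latter.

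Let $P_j$ be the probability that the first $j$ windows $M,\dots,M-j+1$ are not tight, and put $P_j=1$ for $j\le0$. The first $j-N+1$ windows depend only on stages $M-j+1$ and above. The Markov property therefore gives
$$P_{j-1}-P_j\le\frac{P_{j-N+1}}{eN}.$$

We now use the induction from the local lemma of Erdős and Lovász (1975). If $P_i\ge(1-1/N)P_{i-1}$ for all $i<j$, then $P_{j-N+1}\le eP_{j-1}$. Hence $P_j\ge(1-1/N)P_{j-1}$ as well. By Lemma 4, it follows that $\mathbb P(\mathcal U)\ge(1-1/N)^M$.

Combine this with Lemma 7 and Proposition 1, and let $M\to\infty$. We obtain

$$\ell\ge\ln(2\kappa_0)-C/\sqrt N.\tag{14}$$

Since $\kappa_0\ge1$, (14) gives $\ell\ge1/2$ for large $N$, and so $T\ge N$. Then $\kappa_0\ge\kappa(1-e^{-N})$, and (14) gives $\ell\ge h-C/\sqrt N$. □

Lemma 1 and (2) yield the comparison with the two classical estimates.

**Corollary 1.** *There is $N_0$, depending only on $a/b$, such that under Assumption 1 every stable periodic solution of (1) with $N\ge N_0$ satisfies*
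$$T>2N\Big(\tau+\frac{\ln2}a+\frac{\ln2}b\Big)>(\ln2)\,T_{\rm HB}.$$

## 5 Applications to Biochemical Oscillators

### 5.1 Repressilators with steep Hill kinetics

We test Theorem 1 on rings that satisfy all the modelling assumptions of Hori and Hara (2012). Let $N$ be odd, and take
$$f_i(p)=\frac1{1+p^\nu},\qquad c_i=c,\qquad\beta_i=\beta,\qquad R:=\frac{c\beta}{ab}>1.$$
Define
$$m_R:=\tfrac12\big(F^{-1}(1/R)+F^{-1}(1-1/R)\big).$$
In particular, $m:=m_2$ is the median of $k$.

**Theorem 2.** *Fix $a,b>0$, $\tau\ge0$, $R>1$ and $\varepsilon>0$. For every sufficiently large odd $N$, and then every sufficiently large $\nu$, this repressilator has a stable periodic solution with*
$$\Big|\frac T{2N}-\tau-m_R\Big|<\varepsilon.$$

The proof is in Appendix B. It shows that $h$ in (13) cannot be replaced by any number larger than $m$.

**Corollary 2.** *For every $\lambda>\ln2$, there are fixed $a,b,R,\tau$ and a sequence of Hill repressilators with $N\to\infty$ that have stable periodic solutions with $T/T_{\rm HB}\to\lambda$. In particular, the factor $\ln2$ in Corollary 1 cannot be increased.*

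**Proof.** As $a/b\to\infty$, we have $m/(1/a+1/b)\to\ln2$. Choose $a/b$ large and $\tau>0$ small, so that $(\tau+m)/(\tau+1/a+1/b)<\lambda$. The function $m_R$ is continuous and unbounded for $R\ge2$. So some $R$ gives $(\tau+m_R)/(\tau+1/a+1/b)=\lambda$. Apply Theorem 2 and the asymptotic equality in (2). □

### 5.2 Degradation rates of the Pentilator and Hes7

By Theorems 1 and 2, the smallest asymptotic lag per gene lies between $h$ and $m$. Table 1 evaluates both constants for long rings with equal rates, and with the rates of the two examples in Hori and Hara (2012). For those examples, the lower bound and the construction agree to three digits.

**Table 1:** Lag per gene in long rings, excluding delays. The last two rows are in minutes.

| Rates | Sum of half-lives | Lower bound $h$ | Attained value $m$ | Harmonic balance |
|---|---|---|---|---|
| $a=b=1$ | 1.39 | 1.59 | 1.68 | 2.00 |
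| Pentilator: $a=2$, $b=0.2$ | 3.81 | 3.99 | 3.99 | 5.50 |
| Hes7: half-lives 3 and 20 | 23.0 | 24.7 | 24.7 | 33.2 |

## 6 Biological Insights

The following conclusions apply to stable oscillations in long rings with common degradation rates.

(i) **Half-lives set the speed limit.** Each gene contributes its delay and both of its half-lives to the half-period. Tuning promoters, cooperativity or the pattern of activators and repressors cannot remove this contribution.

(ii) **Switch-like repression is nearly the fastest design.** A steep repressor with threshold at half the maximal expression has lag close to $m$. For the rates in Table 1, no other regulation improves this asymptotic lag by more than 6%.

(iii) **Degradation rates and delays bound the period from one side only.** Moving the threshold away from half the maximal expression makes $m_R$ arbitrarily large. Hence no formula in $N,a,b,\tau$ alone predicts the period within a fixed factor for all rings.

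## 7 Conclusion

For long negative cycles with common degradation rates, we have proved that stable oscillations are slower than twice the sum of all delays and half-lives. Their period therefore exceeds $\ln2$ times the harmonic balance period, and Hill repressilators approach every larger ratio.

The error term in (13) is not explicit, so the theorem gives no numerical guarantee for rings of three or five genes. It also remains to determine the exact asymptotic lag in $[h,m]$, and to treat degradation rates that vary between genes.

## A The proof of Proposition 1

We bound the weight of pairs of nonmeeting perturbations, and then reduce pairs to single paths of levels. The first part uses the cancellation argument of Karlin and McGregor (1959) on a cylinder, as in Gessel and Krattenthaler (1997). Related positivity results for delay equations appear in Mallet-Paret and Nussbaum (2013).

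**An inequality.** A nonnegative function $\Phi$ on a product of intervals is *log-supermodular* if
$$\Phi(\xi\vee\xi')\,\Phi(\xi\wedge\xi')\ge\Phi(\xi)\,\Phi(\xi'),$$
where maxima and minima are taken coordinatewise. Examples are nonnegative functions of one coordinate, and indicators of inequalities $\xi_i<\xi_j+\text{const}$. The property is preserved by products, and by integrating out coordinates against product measures (Karlin and Rinott, 1980).

**Lemma 8.** *Let $\mu$ be a product measure on a product of $M$ intervals. If $\Phi(v,v')$ is log-supermodular in $(v,-v')$, then*
$$\iint\Phi(v,v')\,d\mu(v)\,d\mu(v')\ge\Big(\int\sqrt{\Phi(v,v)}\,d\mu(v)\Big)^2.$$

**Proof.** For $M=1$, we have $\Phi(v,v')\Phi(v',v)\ge\Phi(v,v)\Phi(v',v')$. Symmetrize the integrand and apply the inequality of arithmetic and geometric means.

For $M>1$, integrate out $(v_M,v_M')$. The resulting function is log-supermodular, so the induction hypothesis applies to it. The case $M=1$ bounds its diagonal values from below, which gives the claim. □

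**Nonmeeting pairs.** A *track* is a nondecreasing step function $l(t)$ with unit jumps, which records a compartment of (5). Its weight is the product of the following factors:

- $e^{-as}$ for a stay of length $s$ in an odd compartment;
- $e^{-s}$ for a stay of length $s$ in an even compartment;
- $ag_n'(q_{n-1}(t))\,dt$ for a jump into compartment $2n-1$ at time $t$;
- $dt$ for a jump into an even compartment.

Weights are invariant under $\Theta(l,t):=(l+2N,t-S)$. Let $\Gamma(\xi',\xi)$ be the response of (5) at $\xi'$ to a unit impulse at $\xi$. Iterating the variation-of-constants formula gives the absolutely convergent expansion
$$\Gamma(\xi',\xi)=\sum_j(-1)^j\,(\text{total weight of tracks from }\xi\text{ to }\Theta^j\xi').$$

Choose sources and sinks
$$\xi_1=(1,t_0^0-2),\quad\xi_2=(0,t_0^0-2),\qquad\xi_1'=(2M+2,t_2^M),\quad\xi_2'=(2M+1,t_2^M).$$
Stability makes all solutions of (5) bounded. Hence $\det[\Gamma(\xi_i',\xi_j)]$ is bounded independently of $M$.

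Expand this determinant as a signed integral over pairs of tracks on the cylinder $(\mathbb Z\times\mathbb R)/\Theta$. If two tracks meet, exchange their continuations after the first meeting. This involution preserves the weight and the sum of the two exponents $j$, and it reverses the sign of the permutation. So these terms cancel.

For a nonmeeting pair, all the $\Theta$-translates of the two tracks are disjoint. Index $\Theta^j\xi_i$ by $i-2j$, and index the sinks likewise. Along each of the two sequences, the compartment decreases and the time does not decrease. Disjoint tracks must preserve this order, since otherwise their difference would change sign.

Thus source $i$ is joined to sink $i+\iota$ for one fixed integer $\iota$. The permutation has sign $(-1)^\iota$, and the two exponents sum to $-\iota$. So every remaining term is positive. Therefore the total weight of nonmeeting pairs is bounded independently of $M$.

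**A subfamily.** Consider pairs in which track $i$ joins $\xi_i$ to $\xi_i'$ and the following conditions hold.

1. For $1\le n\le M$, track 1 leaves compartment $2n$ at a time $x_n\in(t_0^n,t_1^n)$, and track 2 leaves it at a time $y_n\in(t_1^n,t_2^n)$.
2. Track 1 leaves each compartment before track 2 enters it.
3. For $N\le n\le M$, we have $y_{n-N+1}<x_n+S$.
4. Track 1 makes its first jump in $(t_0^0-2,t_0^0-1)$, and track 2 makes its first jump in $(t_0^0-1,t_0^0)$.

By condition 2, track 2 and its translates by negative powers of $\Theta$ enter each compartment after track 1 has left it. By conditions 3 and 4, its translates by positive powers leave each compartment before track 1 enters it. So these pairs do not meet on the cylinder.

The passage through gene $n$ contributes $\mathcal D(x_n,y_n;x_{n-1},y_{n-1})$ for $2\le n\le M$. The first and last portions contribute at least $y_1-x_1$ and $y_M-x_M$, up to positive constants independent of $M$. These lengths arise because one jump must occur in each of $(x_1,y_1)$ and $(x_M,y_M)$.

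Substitute $x_n=e_n^+(v_n)$ and $y_n=e_n^-(v_n')$, and let $\mathcal I$ be the indicator of condition 3. We find that the integral of
$$\Phi:=\mathcal I\cdot\frac{(y_1-x_1)(y_M-x_M)\prod_{n=2}^M\mathcal D(x_n,y_n;x_{n-1},y_{n-1})}{\prod_{n=1}^M\dot q_n(x_n)\,|\dot q_n(y_n)|}$$
against $\prod_{n=1}^Md\mu_{n+1}(v_n)\,d\mu_{n+1}(v_n')$ is bounded independently of $M$.

By (10) and the identity $y-x=\int1_{x<s<y}\,ds$, the function $\Phi$ is log-supermodular in the times $x_n,y_n$. Since $e_n^+$ increases and $e_n^-$ decreases, it is log-supermodular in $(v,-v')$. Lemma 8 now shows that $\int\sqrt{\Phi(v,v)}\prod_n d\mu_{n+1}(v_n)$ is bounded.

It remains to compare this integral with the Markov chain. By (7), for $2\le n\le M$,
$$\sqrt{\dot q_n(x_n)|\dot q_n(y_n)|}\le\frac12\int B\,d\mu_n\le\frac12\int\psi\,d\mu_n.$$
So the factor at stage $n$ is at least $2\sqrt{\mathcal D_n}/\psi_n$ times the transition law of the chain.

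At stage $1$, the ratio $(y_1-x_1)/(\dot q_1(x_1)|\dot q_1(y_1)|)$ is bounded below, because $\dot q_1$ is Lipschitz and vanishes between $x_1$ and $y_1$. At stage $M$, the measure $\sqrt{y_M-x_M}\,d\mu_{M+1}$ dominates a fixed positive multiple of the initial law. Finally, $\mathcal I\ge1_{\mathcal U}$. This proves the proposition. □

## B The proof of Theorem 2

We use the switching-time method for relay systems (see Åström, 1995). After shifting time in each component, we may assume $\tau_{r_i}=0$ and $\tau_{p_i}=\tau$. Write $\bar F=1-F$.

**The switching limit.** Replace $f_i$ by the indicator of $\{p<1\}$. We seek a solution in which protein $n\bmod N$ crosses $1$ at a time $\sigma_n$, upward for even $n$ and downward for odd $n$. Superposing step responses gives the crossing conditions

$$\sum_{j\ge0}(-1)^j\bar F(\sigma_n-\tau-\sigma_{n-1-jN})=\begin{cases}1-1/R&(n\text{ even}),\\ 1/R&(n\text{ odd}).\end{cases}\tag{15}$$

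Let $\sigma_n-\sigma_{n-1}-\tau$ equal $\ell_0$ for even $n$ and $\ell_1$ for odd $n$. Near the point $(F^{-1}(1/R),F^{-1}(1-1/R))$, the terms with $j\ge1$ are exponentially small in $N$, together with their derivatives in $(\ell_0,\ell_1)$. The implicit function theorem gives a solution that tends to this point as $N\to\infty$.

Between switches, each protein is uniformly $C^1$-close to a translate of $RF$ or $R\bar F$. It therefore crosses $1$ only at the prescribed times, and transversally. The period is $N(2\tau+\ell_0+\ell_1)=2N(\tau+m_R+o(1))$.

**Stability of the limit.** For a solution of the linearized system, the shifts $\epsilon_n$ of the crossing times satisfy the linearization of (15):
$$\sum_{j\ge0}(-1)^jk(\sigma_n-\tau-\sigma_{n-1-jN})(\epsilon_n-\epsilon_{n-1-jN})=\phi_n.$$
Here $\phi_n$ comes from the initial state and decays exponentially. The coefficient with $j=0$ is bounded below, and the others are $O(e^{-\omega jN})$ for some $\omega>0$ independent of $N$. Thus $\Delta_n:=\epsilon_n-\epsilon_{n-1}$ satisfies
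$$|\Delta_n|\le C\sum_{j\ge1}e^{-\omega jN}\sum_{i=0}^{jN}|\Delta_{n-i}|+C|\phi_n|,$$
with $C$ independent of $N$.

For large $N$, this is a contraction in an exponentially weighted supremum norm. So $\epsilon_n$ converges exponentially, and the linearized solution converges exponentially to a multiple of the derivative of the periodic solution. This is uniform over bounded initial states. Hence the multiplier $1$ is simple, and the others lie in the open unit disc.

**Finite Hill coefficient.** Fix such an $N$. A state consists of the protein histories on $[-\tau,0]$ and the current mRNA values, with the supremum norm. Choose the time origin so that no protein equals $1$ at time $0$ or $-\tau$, and so that $\dot p_1(0)\ne0$. We use the section defined by the value $p_1(0)$.

Since $0\le f_i\le1$, solutions starting near the orbit obey a bound on $|\ddot p_i|$ that is uniform in $\nu$. Let $\mathcal K_\rho$ be the set of states in the section that lie within distance $\rho$ of the periodic state and whose histories obey this bound. It is compact and convex. On this set, uniform closeness of histories implies $C^1$-closeness, so the threshold crossings remain transversal for small $\rho$.

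The switching return map is therefore differentiable at its fixed point relative to $\mathcal K_\rho$, and its derivative has spectral radius below $1$. After passing to an equivalent norm, it maps $\mathcal K_\rho$ into $\mathcal K_{\vartheta\rho}$ for some $\vartheta<1$ and all small $\rho$.

By transversality, the Hill inputs converge to the switching inputs in $L^1$. So the Hill return maps converge uniformly on $\mathcal K_\rho$. Schauder's theorem gives periodic solutions for all large $\nu$. Their protein components converge in $C^1$ to those of the switching solution, and their periods converge as well.

Along these solutions, the measures $f_i'(p_{i-1}(t))\,dt$ have bounded mass on a period. They converge weakly to point masses $-1/|\dot p_{i-1}|$ at the crossings. By Gronwall's inequality, the monodromy operators map the unit ball to uniformly bounded states with uniformly Lipschitz histories. They are thus collectively compact, and they converge pointwise to the switching monodromy operator.

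Under these two conditions, the eigenvalues outside any circle centred at $0$ that avoids the limiting spectrum converge, with their algebraic multiplicities (Anselone, 1971, Chapter 4). Since $1$ is a multiplier for every $\nu$, it is simple for large $\nu$, and all other multipliers lie in the open unit disc. □
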